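# What Single-sided Trust Is Worth in Server-Free Federated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust in a social network is often single-sided. Push-sum methods can learn over such a network, but they forward what they receive, so they treat trust as transitive. This paper determines what single-sided edges are worth when gradients are not forwarded.

We attach to every directed network a sequence of semidefinite programs with values $\Lambda_0\le\Lambda_1\le\cdots$. The sequence starts at the Lovász number of the network with every edge made mutual. It converges to the Lovász number of the network with every single-sided edge deleted. For adversarial convex losses of bounded total gradient norm per round, the normalized minimax regret after $T$ rounds is $\sqrt{T\Lambda_k}$ with $k=(2/\pi+o(1))\ln T$. This includes the leading constant when the dimension is large and $T$ is superpolynomial in the number $n$ of users.

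We deduce that single-sided edges, at most $\Delta$ per user, reduce the regret by a factor of at most $(1+o(1))\sqrt{1+\pi\sqrt\Delta/(2\ln T)}$. The constant is sharp: Paley tournaments have regret $(1+o(1))\,n^{1/4}\sqrt{(2/\pi)T\ln T}$ for $\ln n\ll\ln T\ll\sqrt n$, compared with $\sqrt{nT}$ without their edges.

## 1 Introduction

Federated learning lets users train together while keeping their samples [2]. In a social network there may be no server, and user A may be willing to send information to user B although B will send nothing back. He, Tan, Tang, Qiu and Liu [1] asked how such single-sided edges can be put to use. Their Online Push-Sum (OPS) algorithm has regret $O(\sqrt T)$ on every strongly connected network.

Two issues remain. (1) OPS mixes everything a user receives into everything that user sends. A's updates therefore reach the whole network, including users whom A does not trust. (2) Its regret bound does not show that single-sided edges help, since gradient descent without communication achieves the same adversarial term. This raises the question: *if a gradient may be used only by the users its owner trusts, how much can single-sided edges reduce the regret?*

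Mutual edges can be used by letting each clique run a common learner [6]. A network with no mutual edges has no such cliques, and this method gives only the bound $\sqrt{nT}$ of isolated users. Nevertheless, single-sided edges turn out to have a large value, which decays with the horizon.

- We characterize the minimax regret of every directed network by a semidefinite program with about $(2/\pi)\ln T$ blocks of size $n$. The matching algorithm sends one vector per edge per round (Theorem 2).
- We bound the value of single-sided edges in every network. They save at most a constant factor once $\ln T\gtrsim\sqrt\Delta+\ln n$ (Theorem 3 and Corollary 4).
- We show that this bound is attained, including its constant. On almost every tournament the regret has order $n^{1/4}\sqrt{T\ln T}$, from polynomial horizons until this quantity reaches $\sqrt{nT}$ (Theorem 5).

**Notation.**

- $J$ is the all-ones matrix, $\circ$ is the entrywise product, and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
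- For a real square matrix $A$, put $A^s=(A+A^\top)/2$ and $A^a=(A-A^\top)/2$.
- For real symmetric $U$ and real antisymmetric $V$, write $V\lhd U$ if $U+\mathrm iV\succeq0$. By conjugation, this is equivalent to $U-\mathrm iV\succeq0$. It implies $U\succeq0$.

## 2 Related Work

Push-sum optimization over directed graphs was analyzed in [3]. The work [1] extends the online model of [4] to directed graphs. The works [7, 8] study irregularly active users whose gradients travel through the network with delays. All these methods forward information. Ghazi et al. [5] also treat trust as non-transitive, but study differentially private summation on undirected graphs.

The closest work is that of Cesa-Bianchi, Cesari and Monteleoni [6]. Their users share feedback only with neighbors in an undirected graph. Under adversarial activations, their bounds place the squared regret, divided by $T$, between the independence number and the clique cover number, up to constants. Gatmiry and Schneider [9] study prediction with experts when a known graph specifies which rounds see which others. Their bounds are nearly tight for transitive graphs. In that model, reversing the edges can change learnability [10].

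The proofs use several classical tools: duality for the Lovász number [11], Gaussian projection rounding [12], and the Cole–Cole filter [13]. Encoding edge directions in the imaginary part of a Hermitian matrix is standard in spectral graph theory [14]. The factor $\ln T$ reflects the logarithmic norm of triangular truncation [15, 16]. Passing from a fixed observation pattern to a Lovász number takes only a short duality argument. The contribution here is the analysis of edge directions over time.

## 3 Problem Setting

The network is a directed graph $\mathcal G=([n],E)$ containing all loops. An edge $(i,j)$ means that $i$ trusts $j$. It is *mutual* if $(j,i)\in E$, and *single-sided* otherwise. Let $\mathcal G_{\rm mut}$ be the graph of mutual edges. Let $\Delta$ be the largest number of single-sided edges, incoming and outgoing, at one user. No connectivity is assumed.

In round $t$, user $i$ applies a model $\mathbf x_t^{(i)}\in\mathbb R^d$, receives a convex loss $f_{i,t}$, and computes a subgradient $\mathbf g_t^{(i)}$ at that model. As in OPS, models are not projected onto a constraint set. The regret is
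$$
\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(\mathbf x_t^{(i)})-\min_{\|\mathbf x\|\le R}\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(\mathbf x).
$$

An algorithm is *non-forwarding* if each $\mathbf x_t^{(j)}$ is a bounded measurable function of a shared random seed and the gradients
$$\{\mathbf g_{t'}^{(i)}:\ t'<t,\ (i,j)\in E\}.$$
It may depend on the network and the problem parameters.

**Assumption 1.** Each $f_{i,t}$ is convex and $G_{i,t}$-Lipschitz, where $\sum_iG_{i,t}\le G$ in every round. The users know $G$ but not the numbers $G_{i,t}$.

This covers one arbitrarily chosen active user per round, as in [6, 7]. A bound on total activity is what makes the topology matter. Under only a per-user bound, the adversary can give everyone the same loss, and isolated gradient descent is optimal up to a constant on every network.

Let $\mathcal R_T(\mathcal G)$ be the minimax expected regret of non-forwarding algorithms under Assumption 1.

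## 4 Multi-scale Push Algorithm

### 4.1 Construction of the Confusion Matrices

For an undirected graph $H$, with loops ignored, the Lovász number has two forms [11, Theorems 3 and 4]:
$$
\begin{aligned}
\vartheta(H)&=\max\{\langle B,J\rangle: B\succeq0,\ \operatorname{tr}B=1,\ B_{uv}=0\text{ on edges}\}\\
&=\min\{\lambda: Z\succeq J,\ Z_{uu}=\lambda,\ Z_{uv}=0\text{ for distinct nonadjacent }u,v\}.
\end{aligned}\tag{1}
$$

A real matrix $A$ is *supported on* $\mathcal G$ if $A_{ij}=0$ whenever $(i,j)\notin E$. A *ladder of height $k$* is a sequence $A_0,\dots,A_k$ of such matrices satisfying
$$
A_0^s\succeq J,\qquad A_l^a\lhd A_{l+1}^s-A_l^s\quad(0\le l<k).\tag{2}
$$
Thus the asymmetry of each matrix must be paid for by growth of the next. The *cost* of the ladder is $\max_i(A_k)_{ii}$. Define $\Lambda_k=\Lambda_k(\mathcal G)$ to be the minimum cost.

This is a semidefinite program, and truncating a ladder shows that $\Lambda_k$ is nondecreasing. By (1), $\Lambda_0$ is the Lovász number of the underlying undirected graph.

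Since $A_k^a$ occurs in no constraint, we take $A_k$ symmetric on mutual pairs. Ladders of bounded cost then form a compact set, so the minimum is attained. If the cost is $\lambda$, all entries of $A_k^s$ and $A_k^a$ have absolute value at most $\lambda$. Both matrices therefore have norm at most $n\lambda$. We *complete* the ladder by setting
$$A_{-1}=0,\qquad A_l=2n\lambda I\quad(l>k).$$
The second condition in (2) then holds for all $l\ge0$.

Fix $\varepsilon\in(0,1/4]$ and put
$$
\ell=\ln\frac{2n}{\varepsilon^2},\qquad L=\max\{\ln T,16\ell\},\qquad \delta=\sqrt{\ell/L},\qquad \alpha=\frac{\pi\delta}2,
$$
$$
k_-=\Big\lfloor\frac2\pi L-2\sqrt{L\ell}\Big\rfloor,\qquad k_+=\Big\lceil\frac2\pi L+2\sqrt{L\ell}\Big\rceil .
$$
For $s\in\mathbb R$ and $|z|<1$, using the principal power, define
$$
p(z)=\frac{1-z}{1+z},\qquad \varphi_s(z)=\frac1{1+e^{-s}p(z)^\delta}.
$$

Take a completed optimal ladder of height $k=k_+$. Put $h=\ln(1+\sin\alpha)$ and $s_l=\ln\varepsilon-\delta L+lh$. The confusion matrices $W_\tau$ are the Taylor coefficients of
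$$
W(z)=\sum_{\tau\ge0}W_\tau z^\tau=\frac1{p(z)}\sum_{l=0}^{k+1}\big(1-\varphi_{s_l}(z)\big)(A_l-A_{l-1}).\tag{3}
$$
They are real and supported on $\mathcal G$.

### 4.2 Algorithm Description

**Algorithm 1 (Multi-scale Push).** Set $\gamma=R/(2G\sqrt{\Lambda_{k_+}T})$. In each round $t$:

1. **Push.** For each $(i,j)\in E$, user $i$ sends to $j$ the vector
$$\mathbf y_t^{(i\to j)}=-\gamma\sum_{\tau=1}^{t-1}(W_\tau)_{ij}\,\mathbf g_{t-\tau}^{(i)}.$$
2. **Sum.** User $j$ applies the model $\mathbf x_t^{(j)}=\sum_{i:(i,j)\in E}\mathbf y_t^{(i\to j)}$.
3. **Local update.** User $j$ stores its new gradient $\mathbf g_t^{(j)}$.

Each message combines only the sender's own gradients, so the algorithm is non-forwarding. The weight of a gradient depends on its age. Informally, $A_l$ governs ages near $Te^{-\pi l/2}$, which explains why about $(2/\pi)\ln T$ matrices are needed.

### 4.3 Regret Analysis

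The proofs for this subsection are in the appendix.

**Theorem 2.** For every network, every $d,T\ge1$ and every loss sequence satisfying Assumption 1, Algorithm 1 has regret at most $(1+\varepsilon)GR\sqrt{\Lambda_{k_+}T}$. If $\ln T\ge16\ell$, then
$$
(1-2\varepsilon)\frac d{d+2}\sqrt{\Lambda_{k_-}}\ \le\ \frac{\mathcal R_T(\mathcal G)}{GR\sqrt T}\ \le\ (1+\varepsilon)\sqrt{\Lambda_{k_+}}.
$$
The lower bound uses linear losses, at most one active user per round, and an activation schedule known to everyone.

Call $d\to\infty$ and $\ln T/\ln(2n)\to\infty$ the *asymptotic regime*. There we can let $\varepsilon\to0$ slowly enough that $\ell=o(\ln T)$. Both prefactors then tend to $1$, and both heights are $(2/\pi+o(1))\ln T$, uniformly over networks.

Transposing a ladder gives a ladder for the reversed network. The bounds are therefore unchanged when every trust relation is reversed.

The next theorem gives the limit of $\Lambda_k$ and a universal rate of convergence.

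**Theorem 3.** Let $\eta\in(0,1)$, $r=\lceil(2/\eta)\ln(2n/\eta)\rceil$ and $k\ge r$. Every network satisfies
$$
\Lambda_k\ \le\ \vartheta(\mathcal G_{\rm mut})\ \le\ \Lambda_k\left(1+\sqrt{\frac{1+\eta}{1-\eta}}\cdot\frac{\sqrt\Delta}{k-r+1}\right).
$$
The first inequality holds for all $k\ge0$.

**Corollary 4.** There are absolute constants $c,C$ such that the following hold for every network.

(a) For all $d\ge1$ and $T\ge(2n)^c$,
$$\mathcal R_T(\mathcal G_{\rm mut})\le GR\sqrt{\vartheta(\mathcal G_{\rm mut})T}\le C\sqrt{1+\frac{\sqrt\Delta}{\ln T}}\ \mathcal R_T(\mathcal G).$$

(b) In the asymptotic regime, the factor multiplying $\mathcal R_T(\mathcal G)$ can be replaced by
$$(1+o(1))\sqrt{1+\frac{\pi\sqrt\Delta}{2\ln T}}.$$

(c) For fixed $\mathcal G$ and $d$, we have $\limsup_{T\to\infty}\mathcal R_T(\mathcal G_{\rm mut})/\mathcal R_T(\mathcal G)\le1+2/d$.

In high dimension, deleting all single-sided edges is therefore eventually almost free, however they are arranged among the mutual edges.

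### 4.4 Privacy Protection

For linear losses, gradients do not depend on the models. In Algorithm 1, the joint view of all users whom $i$ does not trust is then unaffected by $i$'s losses.

Conversely, the lower bound uses only that the distribution of $\mathbf x_t^{(j)}$ is determined by the earlier losses of users who trust $j$. It applies to every protocol with this property, whatever messages are exchanged. For linear losses, Theorem 2 thus gives the cost of perfect privacy against untrusted users.

For nonlinear losses, a gradient depends on the point where it is evaluated, so it can carry indirect information about other users. We make no perfect-privacy claim in that case.

## 5 Comparison on Tournaments

In a tournament, each pair of users is joined by exactly one single-sided edge. Hence $\vartheta(\mathcal G_{\rm mut})=n$ and $\Delta=n-1$. Define an antisymmetric matrix $S$ by $S_{ij}=1$ when $i\ne j$ and $(i,j)\in E$.

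A uniformly random tournament has $\|S\|=O(\sqrt n)$ with probability tending to one, by the standard norm bound for random sign matrices. For a prime $n\equiv3\pmod4$, the Paley tournament has $S_{ij}$ equal to the Legendre symbol of $j-i$. It satisfies $SS^\top=nI-J$, so $\|S\|=\sqrt n$.

**Theorem 5.** For tournaments with $\|S\|=O(\sqrt n)$, every $d\ge1$ and every $T\ge(2n)^c$,
$$\mathcal R_T(\mathcal G)=\Theta\Big(GR\sqrt{T\min\{n,\sqrt n\ln T\}}\Big).$$
For Paley tournaments in the asymptotic regime with $\ln T=o(\sqrt n)$,
$$\mathcal R_T(\mathcal G)=(1+o(1))\,GR\,n^{1/4}\sqrt{\frac2\pi T\ln T}.$$
Both lower bounds hold for every $n$-user network without mutual edges between distinct users.

*Proof.* The matrices $A_l=J+S+l\|S\|I$ are supported on $\mathcal G$. They form a ladder because $A_0^s=J$ and $S\lhd\|S\|I$. Together with Theorem 3, this gives $\Lambda_k\le\min\{n,1+k\|S\|\}$. Theorem 2 yields the upper bounds. The lower bounds are Corollary 4(a) and (b), with $\vartheta(\mathcal G_{\rm mut})=n$ and $\Delta\le n$. ∎

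This ladder gives every single-sided edge the same weights. To run the algorithm with it, a user needs only its out-neighbors, the problem parameters and a common bound on $\|S\|$.

## 6 Conclusions

Without forwarding, single-sided trust can reduce regret by a polynomial factor in the number of users. Its largest possible effect on squared regret is $1+\Theta(\sqrt\Delta/\ln T)$. The benefit can thus last for exponentially many rounds, but it eventually fades on every network.

We have not shown that $\Lambda_{k_+}/\Lambda_{k_-}\to1$ for every sequence of networks. The general characterization therefore allows a $1+o(1)$ change in the height. Constrained predictions and perfect privacy for nonlinear losses are also left open.

## Broader Impact

The program (2) lets a community estimate the benefit of reciprocating trust before anyone shares more data. It measures total regret and does not guarantee that the benefit is divided evenly.

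# Appendix

**Notation.** The symbol $\oint$ denotes the average over the unit circle, and $\psi_s=\partial\varphi_s/\partial s$. The parameters satisfy
$$\delta\le1/4,\qquad \alpha\le\pi/8,\qquad \delta L=\ell/\delta=\sqrt{L\ell}\ge4\ell.$$

The relation $\lhd$ is preserved by nonnegative linear combinations and by real congruences. By the Schur product theorem, it is also preserved by entrywise multiplication with a real positive semidefinite matrix. If $V\lhd U$ and $|b|\le a$, then $aU+\mathrm ibV\succeq0$.

Each theorem is proved first, and its supporting lemmas follow.

## A Proof of Theorem 2

### A.1 Upper bound

Let $k=k_+$, $\lambda=\Lambda_k$ and $D_l=A_{l+1}^s-A_l^s$. Put
$$\mu(z)=\frac{1-\varphi_{s_0}(z)}{p(z)}=\sum_{\tau\ge0}\mu_\tau z^\tau.$$

**Positivity on the circle.** Since $A_{-1}^a=A_{k+1}^a=0$, summation by parts in (3) gives
$$
W=\mu A_0^s+\sum_{l=0}^k\left(\frac{1-\varphi_{s_{l+1}}}pD_l+\frac{\varphi_{s_{l+1}}-\varphi_{s_l}}pA_l^a\right).
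$$
Let $|z|=1$ and $z\neq\pm1$. Then $p$ is purely imaginary, and Lemma 6(b) gives
$$\operatorname{Re}\frac{1-\varphi_s}{p}=\frac{\sin\alpha\,|\psi_s|}{|p|}\ge0.$$
The Hermitian part of the $l$-th summand is $a_lD_l+\mathrm ib_lA_l^a$, where, by Lemma 6(d),
$$
a_l=\frac{\sin\alpha\,|\psi_{s_{l+1}}|}{|p|},\qquad
|b_l|\le\frac1{|p|}\int_{s_l}^{s_{l+1}}|\psi_s|\,ds\le\frac{(e^h-1)|\psi_{s_{l+1}}|}{|p|}=a_l.
$$
It is positive semidefinite by the ladder condition. As $A_0^s\succeq J$, we obtain
$$\tfrac12(W+W^*)\succeq(\operatorname{Re}\mu)J.\tag{4}$$

**A quadratic inequality.** By Lemma 6(a), $\mu$ and the entries of $W$ are $O(|p|^{\delta-1})$. Also $|p(\rho z)|\ge|1-z|/4$ for $|z|=1$ and $\rho\in[1/2,1)$. Since $|1-z|^{\delta-1}$ is integrable, dominated convergence shows that the boundary Fourier coefficients of $W$ and $\mu$ equal their Taylor coefficients, and vanish at negative indices.

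Fix one of the $d$ coordinates, and let $g_t\in\mathbb R^n$ list that coordinate of the users' gradients. Test (4) against $\sum_tg_tz^{-t}$ and average over the circle. This gives
$$
\sum_{t'\le t}g_{t'}^\top W_{t-t'}g_t\ \ge\ \sum_{t'\le t}\mu_{t-t'}(\mathbf 1^\top g_{t'})(\mathbf 1^\top g_t)\ \ge\ \frac{(\sum_t\mathbf 1^\top g_t)^2}{1+\varepsilon}.
$$
The last step uses Lemma 7 and $e^{s_0}T^\delta\le\varepsilon$. Sum over the coordinates and put $\mathbf u=\sum_{t,i}\mathbf g_t^{(i)}$. By the definition of the algorithm,
$$
\sum_{t,j}\langle\mathbf g_t^{(j)},\mathbf x_t^{(j)}\rangle\le\gamma\sum_{t,i,j}(W_0^s)_{ij}\langle\mathbf g_t^{(i)},\mathbf g_t^{(j)}\rangle-\frac{\gamma\|\mathbf u\|^2}{1+\varepsilon}.\tag{5}
$$

**The term $W_0$.** For $\alpha\le\pi/8$ we have $1/h\le1/\sin\alpha+1/2\le1/\alpha+1$. Therefore
$$
\frac{\delta L+\ell}h\le\frac2\pi L+\Big(\frac2\pi+1+\frac14\Big)\sqrt{L\ell}\le k.
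$$
It follows that $s_{k+1}\ge\ln\varepsilon+\ell=\ln(2n/\varepsilon)$. Evaluating (3) at zero gives
$$
0\preceq W_0^s=\sum_{l=0}^{k+1}\frac{D_{l-1}}{1+e^{s_l}}\preceq A_k^s+2n\lambda e^{-s_{k+1}}I\preceq A_k^s+\varepsilon\lambda I.
$$
So every entry of $W_0^s$ has absolute value at most $(1+\varepsilon)\lambda$.

By convexity, Assumption 1 and (5), the regret is at most
$$
(1+\varepsilon)\gamma\lambda G^2T+R\|\mathbf u\|-\frac{\gamma\|\mathbf u\|^2}{1+\varepsilon}
\le(1+\varepsilon)\Big(\gamma\lambda G^2T+\frac{R^2}{4\gamma}\Big)
=(1+\varepsilon)GR\sqrt{\lambda T}.
$$

### A.2 Lower bound

Here $L=\ln T$. Put $m=\lfloor\varepsilon T/n\rfloor$ and $T'=T-nm\ge(1-\varepsilon)T$. Define a graph $H$ on $[n]\times[m]$, where the second coordinate is called the phase. Distinct vertices in the same phase are adjacent. For $a<b$, the vertices $(i,a)$ and $(j,b)$ are adjacent exactly when $(i,j)\in E$.

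In this subsection, let $\lambda=\vartheta(H)$. We construct an adversary from the maximum in (1) and a ladder from the minimum.

**The adversary.** Write an optimal $B$ as the Gram matrix of vectors $v_u$, and put $\bar v=\lambda^{-1/2}\sum_uv_u$. This is a unit vector. Each $\langle v_u,\bar v\rangle$ is nonnegative, since otherwise negating $v_u$ would increase the objective.

Process the vertices in order of phase. Give each vertex $u=(j,b)$ a block of $N_u=\lceil T'\|v_u\|^2\rceil$ rounds in which only $j$ is active. These blocks use at most $T$ rounds. Any remaining rounds have zero losses.

For each $v_u\ne0$, adjoin $N_u-1$ new orthogonal dimensions. In the span of these dimensions and $v_u$, choose an orthonormal basis whose sum is $\sqrt{N_u}\,v_u/\|v_u\|$. Assign its vectors $e_t$ to the rounds of the block. The numbers $\rho_t=\langle e_t,\bar v\rangle$ are nonnegative, and
$$
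\sum_t\rho_t=\sum_{u:v_u\ne0}\sqrt{N_u}\,\frac{\langle v_u,\bar v\rangle}{\|v_u\|}\ge\sqrt{T'\lambda}.
$$

Let $\Xi$ be a standard Gaussian matrix with $d$ rows. In round $t$, give the active user the linear loss with gradient
$$\mathbf g_t=G\,\Xi e_t/\|\Xi e_t\|.$$
Every earlier nonzero gradient visible to this user belongs to the same vertex of $H$ or to an adjacent one. Its vector $e_{t'}$ is therefore orthogonal to $e_t$. Hence $\mathbf g_t$ has mean zero and is independent of everything the user sees, and the user's expected loss is zero.

The expected regret is thus $R\,\mathbb E\|\sum_t\mathbf g_t\|$. Taking the inner product with $\Xi\bar v/\|\Xi\bar v\|$ and applying Lemma 8 gives
$$\mathcal R_T(\mathcal G)\ge\frac d{d+2}GR\sqrt{(1-\varepsilon)T\lambda}.\tag{6}$$

**The ladder.** Let $Z\succeq J$ attain the minimum in (1) for $H$. Its $n\times n$ blocks $Z_{ab}$ are supported on $\mathcal G$ when $a<b$. For $\tau\ge0$ and $|z|=1$, put
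$$
C_\tau=\frac1m\sum_{a=1}^{m-\tau}Z_{a,a+\tau},\qquad F(z)=\frac1m\sum_{a,b}Z_{ab}z^{a-b},\qquad f(z)=\frac1m\Big|\sum_{a=1}^mz^a\Big|^2.
$$
Then $F\succeq fJ$, $\oint f=1$ and $\oint F_{ii}=\lambda$. Since $C_0\succeq0$ has trace $n\lambda$, the matrix $\tilde F=F+n\lambda I-C_0$ also satisfies $\tilde F\succeq fJ$. Define
$$
A(s)=\oint\varphi_s\tilde F=\varphi_s(0)\,n\lambda I+\sum_{\tau\ge1}\varphi_{s,\tau}C_\tau,
$$
where $\varphi_{s,\tau}$ are the Taylor coefficients of $\varphi_s$. This matrix is real and supported on $\mathcal G$. Because $\tilde F$ is Hermitian,
$$
A(s)^s=\oint(\operatorname{Re}\varphi_s)\tilde F,\qquad \mathrm iA(s)^a=-\oint(\operatorname{Im}\varphi_s)\tilde F.
$$

Let $h'=-\ln(1-\tan\alpha)$. By Lemma 6(b)–(d), almost everywhere on the circle,
$$
\operatorname{Re}(\varphi_{s+h'}-\varphi_s)\ge\cos\alpha\,(1-e^{-h'})|\psi_s|=\sin\alpha\,|\psi_s|=|\operatorname{Im}\varphi_s|.
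$$
Consequently, for every $s$,
$$A(s)^a\lhd A(s+h')^s-A(s)^s.\tag{7}$$

It remains to check the two ends of the ladder. For $z=e^{\mathrm i\omega}$ we have $|p|=|\tan(\omega/2)|$ and $f\le\min\{m,1/(m\sin^2(\omega/2))\}$. Substituting $x=\tan(\omega/2)$ gives
$$
\oint|p|^\delta f\le\frac2\pi\int_0^\infty x^\delta\min\Big\{m,\frac1{mx^2}\Big\}dx=\frac{4m^{-\delta}}{\pi(1-\delta^2)}\le2m^{-\delta}.
$$
Put $s_*=\ln(2/\varepsilon)-\delta\ln m$. Lemma 6(a) now yields
$$
A(s_*)^s\succeq(1-\varepsilon)J,\qquad A(s)_{ii}\le\lambda+n\lambda\varphi_s(0)\le\lambda(1+ne^s).\tag{8}
$$

We have $\ln m\ge L-\ell$ and
$$1/h'\ge\cot\alpha-1\ge1/\alpha-\alpha/2-1\ge1/\alpha-6/5>0.$$
Hence
$$
\frac{\delta\ln m-\ell}{h'}\ge\Big(\delta L-\frac54\ell\Big)\Big(\frac2{\pi\delta}-\frac65\Big)\ge\frac2\pi L-\Big(\frac65+\frac5{2\pi}\Big)\sqrt{L\ell}\ge k_-.
$$
This says that $s_*+k_-h'\le\ln(\varepsilon/n)$. By (7) and (8), the matrices $A(s_*+lh')/(1-\varepsilon)$, for $0\le l\le k_-$, form a ladder of cost at most $\lambda(1+\varepsilon)/(1-\varepsilon)$.

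Thus $\lambda\ge\Lambda_{k_-}(1-\varepsilon)/(1+\varepsilon)$. Substitute this in (6) and use $(1-\varepsilon)/\sqrt{1+\varepsilon}\ge1-2\varepsilon$. ∎

### A.3 Supporting lemmas

**Lemma 6.** The function $\varphi_s$ extends continuously to the closed unit disc. Part (a) below holds on that disc. Parts (b)–(d) hold for $|z|=1$, $z\ne\pm1$.

(a) $0\le\operatorname{Re}\varphi_s\le1$ and $|1-\varphi_s|\le e^{-s}|p|^\delta$.

(b) $\operatorname{Im}\varphi_s=-\operatorname{sign}(\operatorname{Im}p)\sin\alpha\,|\psi_s|$.

(c) $\operatorname{Re}\psi_s\ge\cos\alpha\,|\psi_s|$.

(d) $|\psi_{s'}|\le e^{|s-s'|}|\psi_s|$ for all real $s,s'$.

*Proof.* Put $w=e^{-s}p^\delta$. Then $\varphi_s=1/(1+w)$ and $\psi_s=w/(1+w)^2$. Since $\operatorname{Re}p\ge0$, we have $|\arg w|\le\alpha$ and $|1+w|\ge1$. This gives (a) and continuity, with $\varphi_s(1)=1$ and $\varphi_s(-1)=0$.

On the circle, $\arg w=\alpha\operatorname{sign}(\operatorname{Im}p)$. Part (b) follows from $\operatorname{Im}\varphi_s=-\operatorname{Im}w/|1+w|^2$. The number $1/\psi_s=w+2+1/w$ lies in the convex sector $|\arg|\le\alpha$, which gives (c). Finally,
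$$\big|\partial_s\ln|\psi_s|\big|\le\Big|\frac{1-w}{1+w}\Big|\le1,$$
which gives (d). ∎

**Lemma 7.** Let $\beta=e^{s_0}$, so that $\mu=p^{\delta-1}/(\beta+p^\delta)$. For all real $a_1,\dots,a_T$,
$$\sum_{t'\le t}\mu_{t-t'}a_{t'}a_t\ge\frac{(\sum_ta_t)^2}{1+\beta T^\delta}.$$

*Proof.* We use the following classical fact. For $0<\delta<1$ and $\beta>0$, there is a probability measure $\nu$ on $[0,\infty)$ such that
$$\frac{p^{\delta-1}}{\beta+p^\delta}=\int\frac{\nu(dx)}{p+x}\qquad(\operatorname{Re}p>0).\tag{9}$$
Indeed, the left side is the Laplace transform of the Mittag-Leffler function $E_\delta(-\beta t^\delta)$. This function equals $1$ at zero and is completely monotone as a consequence of [17]. Bernstein's theorem gives (9).

Fix $x\ge0$. Define $c_0=0$ and
$$(c_t-c_{t-1})+x(c_t+c_{t-1})=a_t,\qquad b_t=c_t+c_{t-1}.$$
Then $b$ is the convolution of $a$ with the Taylor coefficients of $1/(p(z)+x)$. Telescoping gives
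$$\sum_ta_tb_t=c_T^2+x\sum_tb_t^2,\qquad\sum_ta_t=c_T+x\sum_tb_t.$$
By Cauchy–Schwarz, $\sum_ta_tb_t\ge(\sum_ta_t)^2/(1+Tx)$.

Integrate this inequality against $\nu$. Taylor coefficients commute with the integral because $1/(p(z)+x)$ is uniformly bounded on $|z|\le1/2$. Finally, (9) at $p=1/T$ gives $\int\nu(dx)/(1+Tx)=1/(1+\beta T^\delta)$. ∎

**Lemma 8** (cf. [12]). Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\rho I$, where $\rho\ge0$. Then
$$\mathbb E\Big\langle\frac\xi{\|\xi\|},\frac{\xi'}{\|\xi'\|}\Big\rangle\ge\frac d{d+2}\rho.$$

*Proof.* Expand each coordinate of $\xi/\|\xi\|$ in Hermite polynomials. The expectation becomes a power series in $\rho$ with nonnegative coefficients. Its linear coefficient is
$$d\big(\mathbb E[\xi_1^2/\|\xi\|]\big)^2=(\mathbb E\|\xi\|)^2/d.$$
Hölder's inequality gives $(\mathbb E\|\xi\|)^2\ge(\mathbb E\|\xi\|^2)^3/\mathbb E\|\xi\|^4=d^2/(d+2)$. ∎

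## B Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Write $\vartheta=\vartheta(\mathcal G_{\rm mut})$. A minimizer $Z$ in (1) is symmetric and supported on $\mathcal G$. The constant ladder $A_l=Z$ shows that $\Lambda_k\le\vartheta$.

For the other inequality, take a completed ladder of cost $\lambda=\Lambda_k$ and a maximizer $B$ in (1) for $\mathcal G_{\rm mut}$. Put $N_l=B\circ A_l$. This removes the mutual edges: off the diagonal, $N_l$ is supported on single-sided edges only. By the Schur product theorem,
$$N_0^s\succeq0,\qquad N_l^a\lhd N_{l+1}^s-N_l^s\quad(l\ge0).\tag{10}$$

For $l>k$ we have $\operatorname{tr}N_l=2n\lambda$. For $l\le k$ we have $\operatorname{tr}N_l\le\lambda$ and, since $A_l^s\succeq J$,
$$\sum_{i\ne j}(N_l)_{ij}=\langle B,A_l^s\rangle-\operatorname{tr}N_l\ge\vartheta-\lambda.\tag{11}$$

Let $k_0=k-r+1$. Define
$$Y=\sum_{l=0}^{k_0-1}N_l,\qquad P=\sum_{q\ge0}\eta(1+\eta)^{-q-1}N_{k_0+q}.$$
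The weights in $P$ sum to one. The indices above $k$ have total weight $(1+\eta)^{-r}\le\eta/(2n)$. Hence $\operatorname{tr}P\le(1+\eta)\lambda$.

Summing (10) over $l<k_0$ gives $Y^a\lhd N_{k_0}^s-N_0^s\preceq P^s$. Summing it with the weights of $P$ gives
$$P^a\lhd\big((1+\eta)P^s-\eta N_{k_0}^s\big)-P^s\preceq\eta P^s.$$
Lemma 9 and (11) now give
$$k_0(\vartheta-\lambda)\le\sum_{i\ne j}Y_{ij}\le\frac{(1+\eta)\lambda\sqrt\Delta}{\sqrt{1-\eta^2}},$$
which rearranges to the claim. ∎

**Lemma 9.** Let $Y,P$ be real matrices supported on the diagonal and the single-sided edges. If $Y^a\lhd P^s$ and $P^a\lhd\eta P^s$ with $0<\eta<1$, then
$$\sum_{i\ne j}Y_{ij}\le\frac{\sqrt\Delta\,\operatorname{tr}P}{\sqrt{1-\eta^2}}.$$

*Proof.* By adding a small multiple of $I$ to $P$ and taking a limit, we may assume that every $P_{ii}$ is positive. Define
$$\|X\|_P^2=\sum_{i,j}\frac{X_{ij}^2}{\sqrt{P_{ii}P_{jj}}}.$$
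If $V\lhd U$, then
$$0\le\operatorname{tr}\big[(U+\mathrm iV)(U-\mathrm iV)\big]=\|U\|_F^2-\|V\|_F^2.$$
Applying this after congruence by $\operatorname{diag}(P_{ii}^{-1/4})$ shows that $\|V\|_P\le\|U\|_P$.

For $X\in\{Y,P\}$ and $i\ne j$, at least one of $X_{ij},X_{ji}$ is zero. Thus $|X_{ij}^s|=|X_{ij}^a|$. It follows that
$$\|P^s\|_P^2=\operatorname{tr}P+\|P^a\|_P^2\le\operatorname{tr}P+\eta^2\|P^s\|_P^2,$$
and therefore $\|Y^a\|_P^2\le\|P^s\|_P^2\le\operatorname{tr}P/(1-\eta^2)$.

Write $i\sim j$ for ordered pairs joined by a single-sided edge in either direction. The arithmetic–geometric mean inequality gives $\sum_{i\sim j}\sqrt{P_{ii}P_{jj}}\le\Delta\operatorname{tr}P$. By Cauchy–Schwarz,
$$
\sum_{i\ne j}Y_{ij}\le\sum_{i\sim j}|Y_{ij}^a|\le\sqrt{\Delta\operatorname{tr}P}\;\|Y^a\|_P\le\frac{\sqrt\Delta\,\operatorname{tr}P}{\sqrt{1-\eta^2}}.\qquad∎
$$

*Proof of Corollary 4.* Apply the upper bound of Theorem 2 to $\mathcal G_{\rm mut}$, use $\Lambda_k\le\vartheta$, and let $\varepsilon\to0$. This gives $\mathcal R_T(\mathcal G_{\rm mut})\le GR\sqrt{\vartheta T}$ for all $T$.

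If $\ln T\ge16\ell$ and $k_-\ge r$, Theorems 2 and 3 give
$$
\frac{GR\sqrt{\vartheta T}}{\mathcal R_T(\mathcal G)}\le\frac{1+2/d}{1-2\varepsilon}\left(1+\sqrt{\frac{1+\eta}{1-\eta}}\cdot\frac{\sqrt\Delta}{k_--r+1}\right)^{1/2}.
$$

For (a), take $\varepsilon=1/4$ and $\eta=1/2$. If $c$ is a sufficiently large absolute constant, both conditions hold and $k_--r+1\ge\frac12\ln T$.

For (b), let $\varepsilon,\eta\to0$ slowly enough that $\ell$ and $r$ are $o(\ln T)$. Then $k_--r+1=(2/\pi-o(1))\ln T$.

For (c), make the same choice with $\mathcal G$ and $d$ fixed. The right side tends to $1+2/d$. ∎
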